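# Ordered No-Rescue Effects: A Four-Thirds Sample-Size Exponent for Polynomial-Time Inference, Sharp under Planted Clique

Claude

*Autonomous unpublished manuscript*

## Abstract

Under deterministic rescue, the mean outcome without rescue is only partially identified. Tamano (2026) obtains confidence intervals for its sharp set by convex projection, and notes that ordering the stratum-average effects makes the projection nonconvex. We determine the worst-case sample-size cost of polynomial-time inference when a partial order is added to that paper's signed-budget class. Intervals must cover the sharp set under every law. Their widths are compared, up to a fixed additive tolerance, at a working law supplied to the procedure. (i) A penalized convex program bounds from below the width of every valid interval. (ii) A second-order cone procedure with $O(n^{4/3})$ patients matches every valid interval with $n$ patients, uniformly over the order and the number of strata. If no antichain has more than $n$ strata, $O(n)$ patients suffice. (iii) Under the planted clique conjecture, the exponent $4/3$ cannot be reduced. The hard instances have many more strata than patients, and their short intervals are obtained by exact projection of a convex input region.

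## 1 Introduction

A protocol that triggers rescue at a known threshold leaves no data on continued non-rescue after that threshold. Bounds on the no-rescue mean therefore rest on assumptions about the effect of withholding rescue. An ordering is a natural assumption of this kind. For example, withholding rescue may be at least as harmful in a stratum that has all the risk factors of another stratum and some more.

Tamano (2026) reduces the identification problem to average effects in prespecified first-crossing strata, called cells. Under outcome caps and a shared quadratic budget, projecting a convex confidence region for the observed moments is a convex program. Section 7 of that paper lists order restrictions as an open extension. They are linear at fixed cell probabilities but nonconvex when those probabilities vary, and the paper suggests global optimization. This leaves open whether another tractable interval could be equally informative.

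At the population level, order restrictions lead to envelopes of the kind introduced by Manski and Pepper (2000). Inference for such envelopes is studied in the literature on intersection bounds (Chernozhukov et al., 2013). Polynomial programming accommodates general discrete restrictions, without a polynomial running-time guarantee (Duarte et al., 2024). Ji et al. (2023) use a working model to choose dual variables and rely on weak duality for validity when that model is wrong. We use this principle as well. The additional difficulty here is that a cell constrains its predecessors only if it has positive probability. The sample must therefore establish that enough cells are present, possibly without observing most of them.

Reductions from planted clique give computational lower bounds for sparse detection and certification (Berthet and Rigollet, 2013; Hajek et al., 2015; Wang et al., 2016; Brennan et al., 2018). Two other results are close in purpose to ours. Shah et al. (2016) limit polynomial-time adaptation in a shape-constrained estimation problem. Diakonikolas et al. (2026) prove statistical-query lower bounds for adaptive robust confidence sets. These works concern other models and do not bound the cost of an order restriction in partial identification.

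In this paper, we compare polynomial-time intervals with all finite-sample valid intervals for the signed-budget class under an arbitrary partial order. The comparison is made law by law, up to a fixed additive tolerance in width. An unrestricted competitor may be tuned to the law at which width is assessed, so we give the same law to the polynomial-time procedure. Coverage is required whether or not this working law is correct.

We make three contributions. First, we show that a convex program with a penalty on order violations limits what any sample of size $n$ can establish. Second, we construct a polynomial-time interval that reaches this limit with $O(n^{4/3})$ patients. It needs only $O(n)$ patients when antichains have at most $n$ cells, as in any total order. Third, we show that $4/3$ is the smallest possible exponent under the planted clique conjecture. On a family of random orders indexed by $s$, exact projection gives an arbitrarily short interval with $O(\sqrt{s\log s})$ patients. Every valid polynomial-time method needs order $s^{2/3}$ patients to do so.

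Section 2 specifies the model and the comparison. Sections 3 and 4 give the information bound and the procedure. Section 5 establishes the computational lower bound, and Section 6 discusses scope. All proofs are in Appendix A.

## 2 Problem setup

This section defines the ordered sharp set and the criterion used to compare intervals.

### 2.1 Ordered cell-average model

We work in one treatment arm and observe independent copies of $(J,Y)$. Here $Y\in[0,1]$ is the outcome, $J\in\{1,\ldots,M\}$ is the first-crossing cell, and $J=0$ denotes no rescue. Every law of $(J,Y)$ can arise, for instance from a one-visit protocol. For a law $P$, write

$$
\mu(P)=\mathbb E_P[Y],\qquad p_j=P(J=j),\qquad a_j=\mathbb E_P[1-Y\mid J=j].
$$

For another law $Q$, we write $q_j$ and $a_j(Q)$. Unless stated otherwise, cell indices range over the crossing cells of positive probability.

Let $\tau_j$ be the average effect of withholding rescue in cell $j$, and set $\tau_0=0$. The no-rescue mean is $\mu(P)+\sum_jp_j\tau_j$. For a radius $\Gamma\in(0,1]$, the signed-budget class is

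$$
\mathcal T(P)=\Bigl\{\tau:\ 0\le\tau_j\le a_j,\ \ \sum_jp_j\tau_j^2\le\Gamma^2\Bigr\}.
$$

This is the reference class in the experiments of Tamano (2026). Under baseline identification and temporal consistency, Proposition 4.1(i) of that paper shows that $\mathcal T(P)$ is exactly the set of effect vectors realized by full-data laws that satisfy the sign and budget restrictions and preserve the observed distribution.

Now fix a strict partial order $\prec$ on the cells. Require $\tau_i\le\tau_j$ whenever $i\prec j$ and both cells have positive probability. Let $W(P)$ be the maximum of $\sum_jp_j\tau_j$ over the ordered vectors in $\mathcal T(P)$. These vectors form a compact convex set containing zero, so the sharp set is

$$
\mathcal I(P)=[\mu(P),U(P)],\qquad U(P)=\mu(P)+W(P).
$$

### 2.2 Validity and attainable width

Fix $\alpha\in(0,1/4]$. A possibly randomized interval $\hat{\mathcal I}$ based on $n$ records is *valid* if

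$$
Q^n\{\mathcal I(Q)\subseteq\hat{\mathcal I}\}\ge1-\alpha\quad\text{for every law }Q.
$$

It *attains width $z$ at $P$* if its length satisfies $P^n\{|\hat{\mathcal I}|\le z\}\ge1-\alpha$. Let $W_n^*(P)$ be the infimum of the widths attained at $P$ by valid intervals based on $n$ records. This benchmark places no restriction on computation.

A *valid rule* is a randomized algorithm that receives the order, the radius, the moments $(p,a)$ of a working law, and the records. For every order, radius and working law, its output is a valid interval. The rule is *efficient* if its running time is polynomial in the input length, which is at least $M$ plus the number of records. Running times refer to rational inputs, with $\alpha$ and the width tolerance fixed.

## 3 Structural lower bound

This section bounds the information that a sample can extract from the order.

We measure how far the predecessors of cell $j$ exceed its outcome cap by

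$$
D_j(\tau)=\Bigl\{\sum_{i\prec j}p_i(\tau_i-a_j)_+^2\Bigr\}^{1/2}.
$$

For $\Lambda>0$, define the penalized width

$$
V_\Lambda(P)=\max_{\tau\in\mathcal T(P)}\Bigl\{\sum_ip_i\tau_i-\Lambda\sum_jp_jD_j(\tau)\Bigr\}.\tag{3.1}
$$

The feasible set is the unordered class. Ordered vectors incur no penalty, so $V_\Lambda(P)$ lies between the ordered and unordered sharp widths.

**Theorem 3.1 (Information bound).** For every $M$, order, radius and law $P$, and all $n\ge1$ and $\Lambda>0$,

$$
W_n^*(P)\ge V_\Lambda(P)-24\,(n/\Lambda)^{1/4}.
$$

The proof is in Appendix A.1. It deletes cells at random and inflates the probabilities of those that remain. Deletion removes constraints, while inflation preserves expected cell probabilities. The result says that $n$ patients can enforce the order only with a penalty of order $n$.

**Example 3.1 (Two ordered cells).** Take $1\prec2$, $p=(1-\pi,\pi)$ with $\pi<1$, $a=(1,0)$ and $\Gamma=1$. The sharp width is zero for $\pi>0$ and one for $\pi=0$. Moreover,

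$$
V_\Lambda(P)=\bigl(1-\pi-\Lambda\pi\sqrt{1-\pi}\bigr)_+.
$$

If $\pi>0$ and $n\pi\to0$, taking $\Lambda=\sqrt{n/\pi}$ gives $W_n^*(P)\to1$, although the target is point identified. Thus the stability at zero-probability cells in Tamano (2026, Proposition 5.1) does not extend to even one order relation, despite budget slack. This is why we compare intervals with $W_n^*(P)$ rather than $W(P)$.

## 4 Statistical inference

This section constructs an efficient valid rule and compares its width with the information bound.

### 4.1 Finite-dimensional optimization

Let $P$ be the working law and let $K\ge1$. We bound each effect by a mixture of its own cap, the budget, and the caps of its successors. The variables are $\beta_i\ge0$, $\lambda_i\ge0$ and $w_{ij}\ge0$ for $i\prec j$. Put

$$
\sigma_i=\sum_{j\succ i}p_jw_{ij},\qquad g_i=\sum_{j\succ i}p_jw_{ij}a_j,
$$

and impose

$$
\beta_i+\lambda_i+\sigma_i=1,\qquad \sum_{i\prec j}p_iw_{ij}^2\le K^2,\qquad w_{ij}\le K^{3/2}.\tag{4.1}
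$$

Subject to these constraints, define

$$
\bar V_K(P)=\min\Bigl\{\sum_ip_i(\beta_ia_i+g_i)+\Gamma\Bigl(\sum_ip_i\lambda_i^2\Bigr)^{1/2}\Bigr\}.\tag{4.2}
$$

This is a second-order cone program. Set $\beta_i=1$ on crossing cells with $p_i=0$. Every other variable not defined above, including those indexed by $0$, is zero.

An *antichain* is a set of pairwise incomparable cells.

**Proposition 4.1 (Comparison of the two programs).** Let $K\ge1$ and $0<\Lambda\le K$.

(i) For every order, $\bar V_K(P)\le V_\Lambda(P)+\Lambda^2/(4K^{3/2})$.

(ii) If every antichain has at most $\omega$ cells, then $\bar V_K(P)\le V_\Lambda(P)+3(\omega\Lambda^2/K^3)^{1/4}$.

The proof is in Appendix A.2. Part (i) is the source of the exponent: $K$ of order $\Lambda^{4/3}$ makes the error small. Part (ii) requires only $K$ of order $\Lambda$ when $\omega\le\Lambda$.

### 4.2 Confidence interval

The weights in (4.1) are normalized under the working law. The following algorithm uses the sample to bound the error in this normalization.

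**Algorithm 1 (Whole-set interval under an order restriction).**

The inputs are the order, $\Gamma$, the working moments, $K\ge1$, $\varepsilon\in(0,1]$, and records $(J_k,Y_k)_{k\le2m}$. Put $\delta=\alpha\varepsilon^2/300$ and $x=\{\log(4/\alpha)/(2m)\}^{1/2}$.

1. Find a point satisfying (4.1) whose objective is at most $\bar V_K(P)+\varepsilon$.

2. Using the first $m$ records, compute
$$
h_j=\Bigl(\frac1m\sum_{k\le m}w_{J_kj}^2\Bigr)^{1/2},\qquad
\hat w_{kj}=w_{J_kj}\mathbf 1(h_j\le\delta m),
$$
and the discarded weight $L=m^{-1}\sum_{k\le m}\sum_jp_j(w_{J_kj}-\hat w_{kj})$.

3. Define $\phi(j,y)=m^{-1/2}\bigl(\hat w_{kj},\,\hat w_{kj}(1-y)\bigr)_{k\le m}\in\mathbb R^{2m}$. Let $v=\mathbb E_P[\phi(J,Y)]$, with $\hat w$ held fixed. From the last $m$ records, compute
$$
S=\frac1{m(m-1)}\sum_{\substack{l,l'>m\\ l\ne l'}}\langle\phi(J_l,Y_l)-v,\ \phi(J_{l'},Y_{l'})-v\rangle,
\qquad \hat r=\max\{\varepsilon,\sqrt{2S_+}\}.
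$$

4. Report the interval with lower limit $m^{-1}\sum_{k\le m}Y_k-x$ and upper limit
$$
\frac1m\sum_{k\le m}\{Y_k+\beta_{J_k}(1-Y_k)+g_{J_k}\}
+\Gamma\Bigl(\frac1m\sum_{k\le m}\lambda_{J_k}^2+x\Bigr)^{1/2}+L+\sqrt2\,\hat r+2x.
$$

**Theorem 4.1 (Coverage and width).** Suppose $m\ge2400K/(\alpha^2\varepsilon^4)$. For every order, radius and working law $P$, the interval of Algorithm 1 is valid and attains width $\bar V_K(P)+4\varepsilon$ at $P$.

**Corollary 4.1 (Sample size for efficient inference).** For every $\varepsilon\in(0,1]$, there are an efficient valid rule and a constant $C=C(\alpha,\varepsilon)$ with the following property. For every $M$, order, radius, law $P$ and $n\ge1$, the rule with working law $P$ and $n'$ records attains width $W_n^*(P)+\varepsilon$ at $P$ whenever

(i) $n'\ge Cn^{4/3}$; or

(ii) $n'\ge Cn$ and every antichain has at most $n$ cells.

Both results are proved in Appendix A.3. The constant does not depend on $M$ or on the smallest cell probability. Part (ii) covers every total order and every order with $M\le n$.

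## 5 Computational lower bound

This section shows that the exponent in Corollary 4.1(i) is optimal under a standard complexity assumption.

**Assumption 5.1 (Planted clique at density $\gamma$).** Fix a rational $\gamma\in(0,1/2]$. Consider the random graph $G(d,\gamma)$, with or without a clique added on $\lfloor d^{1/3}\rfloor$ uniformly chosen vertices. For every randomized polynomial-time test, the acceptance probability with the clique exceeds that without it by at most $o(1)$ as $d\to\infty$.

This is the planted clique conjecture in the form used by Brennan et al. (2018), restricted to one clique size.

Fix rational $\pi\in(0,1/2]$ and $\Gamma\in(0,1]$. For an integer $s$, take $N=s^6$ lower cells and $N$ upper cells. Let $A$ be an $N\times N$ matrix of independent $\mathrm{Bern}(1/s)$ entries. Lower cell $i$ precedes upper cell $j$ exactly when $A_{ij}=1$, and there are no other relations.

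The law $P_s$ spreads probability $1-\pi$ uniformly over the lower cells, where $Y=0$. It spreads probability $\pi$ uniformly over the upper cells, where $Y=1$. The order is known to the analyst.

**Theorem 5.1 (Separation).** Fix $\varepsilon\in(0,1)$ and let $s\to\infty$.

(i) There is a constant $C=C(\alpha,\pi,\varepsilon)$ such that the following holds with $n_s=\lceil C\sqrt{s\log s}\rceil$ records. Exact projection of a second-order cone confidence region through the ordered class is valid for every $A$. For a set of orders of probability $1-o(1)$, it attains width $\varepsilon$ at $P_s$.

(ii) Suppose Assumption 5.1 holds, and let $n=n(s)\le s^{2/3}$ be computable in time polynomial in $s$. Every efficient valid rule, given working law $P_s$ and $n$ records from $P_s$, satisfies
$$
\mathbb P\bigl\{|\hat{\mathcal I}|\ge(1-\pi)(1-\gamma)\Gamma-\varepsilon\bigr\}\ge1-\alpha-\frac{2n^3}{\gamma s^2}-o(1).
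$$
The probability is over the order, the records and the rule's randomness.

**Corollary 5.1 (Optimal exponent).** Suppose Assumption 5.1 holds for some $\gamma$, and let $\varepsilon<1/2$. No efficient valid rule has the guarantee of Corollary 4.1(i) with $Cn^{4/3}$ replaced by a function that is $o\{n^{4/3}/(\log n)^{2/3}\}$.

The proofs are in Appendices A.4 and A.5. The budget alone bounds the sharp width by $\Gamma$. At density $\gamma=1/2$ and small $\pi$, part (ii) forces nearly half of that width. If the conjecture holds at every constant density, it forces nearly all of it.

The two sample sizes have simple interpretations. A sample of size $n$ with no repeated cell shows that the law is spread over at least order $n^2$ cells. In the random order, any lower set and upper set with sizes a large multiple of $s\log s$ contain a comparable pair. Projection uses this global property. By contrast, one sampled lower cell with two sampled successors first appears when $n^3/s^2$ is of constant order. Below that scale, our reduction conceals a law in which a fraction $1-\gamma$ of the lower mass has no successor at all.

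An outward approximation to the projection in part (i) is itself valid. Part (ii) therefore also applies to every polynomial-time outer relaxation of that nonconvex program.

## 6 Discussion

For the ordered signed-budget class, polynomial-time inference costs at most a four-thirds power of the sample size, at a supplied working law and a fixed width tolerance. Under the planted clique conjecture this exponent is exact. The obstruction applies to all valid rules, so it cannot be removed by choosing another input region or abandoning projection. When no antichain exceeds the benchmark sample size, the cost is only a constant factor.

The results have three limitations. First, the width guarantee is stated at the working law, although coverage holds at every law. We do not address the cost of learning a working law. The lower bound also covers rules that use none. Second, the constants are large, and we have not optimized their dependence on the tolerance. Algorithm 1 establishes the exponent and has not been evaluated numerically. Third, the hard instances have many more cells than patients. We have not determined the smallest number of cells that permits a gap, or whether the factor $(\log n)^{2/3}$ between the bounds can be removed.

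Nonzero reference effects and calibration equations are outside the upper bound. Since the general cell-average model contains the signed-budget class, its exponent is at least $4/3$ under the same conjecture.

## Appendix A. Omitted proofs

This appendix proves the results of Sections 3–5 in order.

### A.1 Proof of Theorem 3.1

We first replace the order by an envelope of the caps.

**Lemma A.1 (Cap envelope).** Put $\bar a_i(Q)=\min\{a_j(Q):j\succeq i,\ q_j>0\}$. If $0\le\tau_i\le\bar a_i(Q)$ for all $i$, then

$$
W(Q)\ge\sum_iq_i\tau_i-\Bigl(\sum_iq_i\tau_i^2-\Gamma^2\Bigr)_+^{1/2}.
$$

*Proof.* Let $B^2=\sum_iq_i\tau_i^2$. If $B>\Gamma$, multiply $\tau$ by $\Gamma/B$. This lowers its mean by at most $B-\Gamma\le(B^2-\Gamma^2)^{1/2}$. We may therefore assume $B\le\Gamma$.

By continuity, there is $z\in[0,1]$ such that $\tau_i^*=\min\{\bar a_i(Q),z\}$ has the same mean as $\tau$. Transitivity makes $\tau^*$ ordered. Whenever $\tau_i^*<z$, we have $\tau_i\le\tau_i^*$. Hence

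$$
\tau_i^2-(\tau_i^*)^2\ge2\tau_i^*(\tau_i-\tau_i^*)\ge2z(\tau_i-\tau_i^*).
$$

Averaging shows that $\tau^*$ satisfies the budget. ∎

*Proof of Theorem 3.1.* Put $\kappa=\sqrt{n/\Lambda}$. The claim is trivial unless $\kappa\le1/16$, which we assume. Let $\tau$ maximize (3.1), and write $D_j=D_j(\tau)\le1$ and $V=V_\Lambda(P)$. Since $V\ge0$,

$$
\sum_jp_jD_j\le1/\Lambda,\qquad \sum_ip_i\tau_i\ge V.
$$

*Random alternatives.* Put $e_j=D_j/(2n)$. Independently over cells with $e_j>0$, let $X_j$ be $e_j$ times a Poisson variable of mean $p_j/e_j$. For all other $j$, including $j=0$, set $X_j=p_j$. Let $Z=\sum_{j=0}^MX_j$.

Define $Q$ to have cell probabilities $X_j/Z$ and the same conditional outcome laws as $P$. If $Z=0$, set $Q=P$. We have $\mathbb E[X_j]=p_j$ and

$$
\sum_j\operatorname{Var}(X_j)=\sum_jp_je_j\le\kappa^2/(2n^2).\tag{A.1}
$$

*Comparison of the sampling laws.* For nonnegative integers $n_0,\ldots,n_M$, independence and Jensen's inequality give $\mathbb E\prod_jX_j^{n_j}\ge\prod_jp_j^{n_j}$. Summing over cell sequences gives $P^n(E)\le\mathbb E[Z^nQ^n(E)]$ for every event $E$, including events that involve auxiliary randomness.

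Use $Z\le e^{Z-1}$, the bound $2ne_j\le1$, and $e^t-1-t\le t^2$ on $[0,1]$. The Poisson moment generating function then gives

$$
\mathbb E[Z^{2n}]\le\exp\Bigl(4n^2\sum_jp_je_j\Bigr)\le e^{2\kappa^2}.
$$

Since $\mathbb E[Z^n]\ge1$, it follows that $\mathbb E(Z^n-1)^2\le e^{2\kappa^2}-1\le4\kappa^2$. Therefore

$$
P^n(E)\le\mathbb E[Q^n(E)]+2\kappa.\tag{A.2}
$$

*The upper endpoint under the alternatives.* On cells with $X_i>0$, put $\tau_i'=\min\{\tau_i,\bar a_i(Q)\}$. Because $\tau_i\le a_i$,

$$
(\tau_i-\tau_i')^2\le\sum_{j\succ i}\mathbf 1(X_j>0)(\tau_i-a_j)_+^2.
$$

For $j\succ i$, the variables $X_i$ and $X_j$ are independent. Also $\mathbb P(X_j>0)\le p_j/e_j$ when $D_j>0$. Thus

$$
\mathbb E\sum_iX_i(\tau_i-\tau_i')^2\le\sum_{j:D_j>0}\frac{p_j}{e_j}D_j^2=2n\sum_jp_jD_j\le2\kappa^2.\tag{A.3}
$$

Let $f_j=\mathbb E_P[Y\mid J=j]+\tau_j\in[0,1]$, with $f_j=0$ if $p_j=0$. Define

$$
\begin{aligned}
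R={}&\Bigl|\sum_{j=0}^M(X_j-p_j)f_j\Bigr|+\sum_iX_i(\tau_i-\tau_i')+|Z-1|\\
&+\Bigl\{\Bigl|\sum_i(X_i-p_i)\tau_i^2\Bigr|+|Z-1|\Bigr\}^{1/2}.
\end{aligned}
$$

Normalizing $X$ changes the weighted sum of a $[0,1]$-valued function by at most $|Z-1|$. Lemma A.1 applied to $\tau'$ therefore gives

$$
U(Q)\ge\mu(P)+V-R.
$$

This also holds when $Z=0$, since then $R\ge1\ge\mu(P)+V$. By (A.1), (A.3) and the Cauchy–Schwarz inequality,

$$
\mathbb E[R]\le(2+\sqrt2)\kappa+\sqrt{2\kappa}\le3\sqrt\kappa.
$$

*Conclusion.* Suppose a valid interval attains width $z<V$ at $P$. Let $E$ be the event that its upper limit is at most $\mu(P)+z$. Coverage and the width guarantee give $P^n(E)\ge1-2\alpha\ge1/2$.

If $R<V-z$, then $E$ implies noncoverage at $Q$, so $Q^n(E)\le\alpha$. Equation (A.2) yields

$$
\tfrac12\le\tfrac14+\mathbb P(R\ge V-z)+\tfrac18.
$$

Markov's inequality gives $V-z\le8\,\mathbb E[R]\le24\sqrt\kappa$. ∎

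### A.2 Proof of Proposition 4.1

We first dualize (4.2). Attach a multiplier $p_i\tau_i$ to each equality in (4.1). The Lagrangian is

$$
\sum_ip_i\tau_i+\sum_ip_i\beta_i(a_i-\tau_i)
+\Gamma\Bigl(\sum_ip_i\lambda_i^2\Bigr)^{1/2}-\sum_ip_i\lambda_i\tau_i
-\sum_jp_j\sum_{i\prec j}p_iw_{ij}(\tau_i-a_j).
$$

Setting all $\lambda_i$ and $w_{ij}$ to $1/4$ gives a strictly feasible point, so strong duality holds by Slater's condition (Boyd and Vandenberghe, 2004, Section 5.2.3).

The infimum over $\beta,\lambda\ge0$ is finite exactly when $\tau_+\in\mathcal T(P)$, and it is then attained at $\beta=\lambda=0$. When $D_j(\tau)>0$, the weights

$$
w_{ij}=\min\{K/D_j(\tau),K^{3/2}\}\,(\tau_i-a_j)_+
$$

satisfy both inequalities in (4.1). Use zero weights when $D_j(\tau)=0$. Replacing $\tau$ by $\tau_+$ leaves each $D_j$ unchanged and does not decrease $\sum_ip_i\tau_i$. Consequently,

$$
\bar V_K(P)\le\max_{\tau\in\mathcal T(P)}\Bigl[\sum_ip_i\tau_i-\sum_jp_j\min\{KD_j(\tau),K^{3/2}D_j(\tau)^2\}\Bigr].\tag{A.4}
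$$

*Part (i).* For $D\ge0$ and $\Lambda\le K$, completing the square gives

$$
\min\{KD,K^{3/2}D^2\}\ge\Lambda D-\Lambda^2/(4K^{3/2}).
$$

Substitution in (A.4) proves the claim.

*Part (ii).* Let $\tau$ maximize (A.4). Put $\theta=\Lambda/K^{3/2}$ and $\zeta=(\omega\theta^2)^{1/4}$. Call $j$ *light* if $D_j(\tau)\le\theta$. Let $\tau_i'$ be the minimum of $\tau_i$ and the caps of all light successors of $i$.

Then $\tau'\in\mathcal T(P)$, and $D_j(\tau')=0$ for light $j$. For every other $j$, the minimum in (A.4) is at least $\Lambda D_j(\tau)\ge\Lambda D_j(\tau')$. Hence

$$
\bar V_K(P)\le V_\Lambda(P)+\sum_ip_i(\tau_i-\tau_i').
$$

Suppose $\tau_i-\tau_i'>2\zeta$. Then some light $j\succ i$ has $a_j<\tau_i-2\zeta$. The integer $l=\lceil a_j/\zeta\rceil$ satisfies $0\le l\zeta<\tau_i-\zeta\le1-\zeta$, so it has at most $1/\zeta$ possible values. Choose $j'\succeq j$ maximal among the light cells with cap at most $l\zeta$. Then $i\prec j'$ and $\tau_i-a_{j'}>\zeta$.

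For each $l$, the maximal cells form an antichain. For each such $j'$, the predecessors with $\tau_i-a_{j'}>\zeta$ have total probability at most $\theta^2/\zeta^2$. The cells with $\tau_i-\tau_i'>2\zeta$ therefore have total probability at most $\omega\theta^2/\zeta^3=\zeta$. Thus $\sum_ip_i(\tau_i-\tau_i')\le3\zeta$. ∎

### A.3 Proofs of Theorem 4.1 and Corollary 4.1

We begin with the statistic that measures departure from the working law.

**Lemma A.2 (Discrepancy bound).** Let the records have law $Q$, condition on the first $m$, and put $r=\|\mathbb E_Q[\phi]-v\|$. Then $\mathbb P(r>\hat r)\le\alpha/4$. If $Q=P$, then also $\mathbb P(\hat r>\varepsilon)\le\alpha/4$.

*Proof.* The coordinates of $\phi$ are nonnegative, and truncation gives $\|\phi\|^2\le2\delta^2m^2$. Since $\sigma_i\le1$, we have $\|v\|\le\sqrt2$.

Let $\Sigma$ be the covariance of $\phi$ under $Q$, and let $\phi'$ be an independent copy. The matrix $\mathbb E_Q[\phi\phi^\top]-\Sigma$ is positive semidefinite, so

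$$
\|\Sigma\|_F^2\le\mathbb E_Q\langle\phi,\phi'\rangle^2
\le2\delta^2m^2\,\|\mathbb E_Q[\phi]\|^2\le4\delta^2m^2(1+r)^2.
$$

The middle inequality uses $0\le\langle\phi,\phi'\rangle\le2\delta^2m^2$.

Put $\Delta=\mathbb E_Q[\phi]-v$. The statistic $S$ has mean $r^2$. Splitting it into its uncorrelated linear and quadratic parts gives

$$
\operatorname{Var}(S)=\frac4m\Delta^\top\Sigma\Delta+\frac{2\|\Sigma\|_F^2}{m(m-1)}
\le8\delta r^2(1+r)+16\delta^2(1+r)^2.
$$

The event $r>\hat r$ requires $r>\varepsilon$ and $S<r^2/2$. For $r>\varepsilon$, we have $(1+r)/r^2\le2/\varepsilon^2$. Chebyshev's inequality bounds the probability by $64\delta/\varepsilon^2+256\delta^2/\varepsilon^4\le\alpha/4$.

If $Q=P$, then $r=0$ and $\mathbb P(S>\varepsilon^2/2)\le64\delta^2/\varepsilon^4\le\alpha/4$. ∎

*Proof of Theorem 4.1.*

*Coverage.* Fix any $Q$ and an ordered vector $\tau$ attaining $W(Q)$. We have $\tau_J=(\beta_J+\lambda_J+\sigma_J)\tau_J$, including when $J=0$. The caps and the budget give

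$$
U(Q)\le\mathbb E_Q[Y+\beta_J(1-Y)+\sigma_J\tau_J]+\Gamma\,(\mathbb E_Q[\lambda_J^2])^{1/2}.\tag{A.5}
$$

The first integrand lies in $[0,2]$. By Hoeffding's inequality, each of the following statements about the first $m$ records fails with probability at most $\alpha/4$:

- The first expectation in (A.5) is at most its sample mean plus $2x$.
- $\mathbb E_Q[\lambda_J^2]$ is at most its sample mean plus $x$.
- $\mu(Q)$ is at least the reported lower limit.

Now condition on these records. If $\hat w_{kj}>0$ and $q_j>0$, then $J_k\prec j$, so $\tau_{J_k}\le\tau_j\le a_j(Q)$ almost surely. The vector $u=m^{-1/2}(-\tau_{J_k},1)_{k\le m}$ therefore satisfies $\langle u,\mathbb E_Q[\phi]\rangle\ge0$. Since $\|u\|\le\sqrt2$, we obtain $\langle u,v\rangle\ge-\sqrt2\,r$. Equivalently,

$$
\frac1m\sum_{k\le m}\sum_jp_j\hat w_{kj}\tau_{J_k}\le\frac1m\sum_{k\le m}\sum_jp_j\hat w_{kj}a_j+\sqrt2\,r.
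$$

Restoring the discarded weights gives

$$
\frac1m\sum_{k\le m}\sigma_{J_k}\tau_{J_k}\le\frac1m\sum_{k\le m}g_{J_k}+L+\sqrt2\,r.
$$

By Lemma A.2, $r\le\hat r$ except with probability $\alpha/4$. On the intersection of the four events, (A.5) is at most the reported upper limit. This proves validity.

*Width.* Let the records have law $P$. Given $J_1=i$,

$$
h_j\le\frac{w_{ij}}{\sqrt m}+\Bigl(\frac1m\sum_{k=2}^mw_{J_kj}^2\Bigr)^{1/2}.
$$

By (4.1), the right side has conditional mean at most $K^{3/2}/\sqrt m+K\le2K$. Since $\sum_{i,j}p_ip_jw_{ij}\le1$, Markov's inequality gives

$$
\mathbb E_P[L]=\sum_{i,j}p_ip_jw_{ij}\,\mathbb P(h_j>\delta m\mid J_1=i)\le\frac{2K}{\delta m}\le\frac{\alpha\varepsilon}4.
$$

Thus $L\le\varepsilon$ except with probability $\alpha/4$. By Lemma A.2, $\hat r=\varepsilon$ except with the same probability.

The variables $\beta_J(1-Y)+g_J$ and $\lambda_J^2$ lie in $[0,1]$. Each sample mean exceeds its expectation by more than $x$ with probability at most $\alpha/4$. With probability at least $1-\alpha$, the length is therefore at most

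$$
\bar V_K(P)+(2+\sqrt2)\varepsilon+4x+\sqrt{2x}.
$$

The assumption on $m$ gives $x\le\varepsilon^2/69$, so the last two terms sum to at most $\varepsilon/4$. This proves the bound and leaves room for outward rounding. ∎

*Proof of Corollary 4.1.* Put $\varepsilon_0=\varepsilon/6$ and $m=\lfloor n'/2\rfloor$. Let $K$ be the largest perfect square not exceeding $\alpha^2\varepsilon_0^4m/2400$. Report $[0,1]$ if $K=0$. Otherwise, run Algorithm 1 with tolerance $\varepsilon_0$. This rule is valid.

After eliminating $\beta$, the feasible set of (4.1) contains the cube with sides $[0,1/2]$ and is contained in the cube with sides $[0,K^{3/2}]$. It is defined by $O(M^2)$ rational linear and convex quadratic inequalities. The ellipsoid method finds a feasible $\varepsilon_0$-optimal point in polynomial time (Grötschel et al., 1988). The remaining steps are also polynomial.

Take $\Lambda=(24/\varepsilon_0)^4n$. Theorem 3.1 gives $V_\Lambda(P)\le W_n^*(P)+\varepsilon_0$. For large $C$, the integer $K$ is at least a fixed positive multiple of $n'$. Under either condition of the corollary, we can therefore choose $C$ so that $K\ge\Lambda$ and the corresponding error in Proposition 4.1 is at most $\varepsilon_0$. Theorem 4.1 then gives width at most $W_n^*(P)+6\varepsilon_0$. ∎

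### A.4 Proof of Theorem 5.1(i)

We use the collision count familiar from distribution testing (Goldreich and Ron, 2000). Write $n=n_s$ and $x=\{\log(8/\alpha)/(2n)\}^{1/2}$. For a candidate law $Q$, put $b_j=\mathbb E_Q[Y\mathbf 1(J=j)]$. Let $\hat\pi$ and $\hat e$ be the sample means of $\mathbf 1(J\text{ is upper})$ and $(1-Y)\mathbf 1(J\text{ is upper})$.

The region for the moments $(\mu,q,b)$ imposes

$$
|\mu-\bar Y|\le x,\qquad \sum_{j\text{ upper}}q_j\ge\hat\pi-x,\qquad \sum_{j\text{ upper}}(q_j-b_j)\le\hat e+x.
$$

If no crossing cell is sampled twice, it also imposes

$$
\|q\|_2\le40/(\alpha n).\tag{A.6}
$$

The projection is the smallest interval containing $\mathcal I(Q)$ for all laws whose moments lie in this region.

*Validity.* By Hoeffding's inequality, the linear constraints fail with total probability at most $\alpha/2$. Let $T$ count the pairs of records in the same crossing cell, and put $z=n\|q\|_2$. For $n\ge2$,

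$$
\mathbb E[T]\ge z^2/4,\qquad \operatorname{Var}(T)\le\mathbb E[T]+n^3\sum_jq_j^3\le\mathbb E[T]+z^3.
$$

If the true law violates (A.6), then $z>40/\alpha$. Chebyshev's inequality gives $\mathbb P(T=0)\le4/z^2+16/z\le\alpha/2$. The region thus has coverage at least $1-\alpha$, and its projection is valid.

*Width.* Put $t=\lceil3s\log N\rceil$. The probability that $A$ has an all-zero $t\times t$ submatrix is at most $N^{2t}e^{-t^2/s}\le N^{-t}$. Fix an order without such a submatrix.

Under $P_s$, with probability tending to one, no cell is repeated, $\hat e=0$ and $\hat\pi\ge3\pi/4$. On this event the region is nonempty for large $s$, since it contains the version of $P_s$ with $\hat\pi$ in place of $\pi$.

Let $Q$ be any law in the region, and put $\zeta=\varepsilon/3$. Let $B$ consist of the upper cells with $q_j>0$ and $a_j(Q)\le\zeta$. For large $s$, Markov's inequality gives

$$
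Q(J\in B)\ge3\pi/4-x-x/\zeta\ge\pi/2.
$$

By (A.6) and the Cauchy–Schwarz inequality, a set of probability $u$ contains at least $(u\alpha n/40)^2$ cells. Choose $C$ so that this number is at least $t$ when $u=\min\{\pi/2,\zeta\}$. Then $|B|\ge t$. Hence fewer than $t$ lower cells have no successor in $B$, and their total probability is less than $\zeta$.

Every other lower cell has effect at most $\zeta$. The upper cells contribute at most $x$ to the width. Thus $W(Q)\le2\zeta+x$. The projection has length at most $2\zeta+3x\le\varepsilon$ for large $s$. ∎

### A.5 Proofs of Theorem 5.1(ii) and Corollary 5.1

We transform a graph into an order and a sample. Without a clique, the output is close to the experiment in the theorem. With a clique, it is close to a sample from a law with a wide sharp set. This follows the total-variation framework of Berthet and Rigollet (2013) and Brennan et al. (2018). The main task is to sample patients from the hidden cells without knowing the clique.

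Throughout, $s$ is large and $\rho=1/s$. The input graph has $2N$ vertices, so the clique size $k$ lies between $s^2$ and $2s^2$. Call the first $N$ vertices rows and the others columns. They will be the lower and upper cells. Let $H$ be the adjacency matrix between them.

*Construction.* Reserve the first $n$ rows and the first $n$ columns. Give each reserved row an independent type $\theta_i\sim\mathrm{Bern}(\gamma)$. Given these types, draw the entries of the reserved block independently as $A_{ij}\sim\mathrm{Bern}(\theta_i\rho/\gamma)$.

The *signature* of an unreserved row consists of its type and its entries in the reserved columns. The signature of an unreserved column consists of its entries in the reserved rows. For each kind of signature, define two laws conditionally on the reserved types:

- Under $\nu_0$, entries are independent $\mathrm{Bern}(\rho)$ variables. A row's type is an independent $\mathrm{Bern}(\gamma)$ variable.
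- Under $\nu_1$, a row's type is again $\mathrm{Bern}(\gamma)$. Given the types, entries are independent, and an entry in row $i$ is $\mathrm{Bern}(\theta_i\rho/\gamma)$.

At a signature with $b$ entries equal to one, $\nu_1/\nu_0\le\gamma^{-b}(1-\rho)^{-n}$. Also $\nu_1(b>6)\le(n\rho/\gamma)^7=O(s^{-7/3})$. Let $\tilde\nu_1$ be $\nu_1$ conditioned on $b\le6$. Since $n\rho\to0$, we have $\tilde\nu_1\le2\gamma^{-6}\nu_0$ for large $s$. With $\eta=\gamma^6/4$, we can therefore write

$$
\nu_0=\eta\tilde\nu_1+(1-\eta)\nu_2,\qquad \nu_2\le2\nu_0,\tag{A.7}
$$

for a probability law $\nu_2$.

Independently for each unreserved vertex, draw a signature from $\nu_0$. Declare the vertex *active* with probability $\eta\tilde\nu_1/\nu_0$ evaluated at that signature. Each vertex is then active with probability $\eta$. Its signature has law $\tilde\nu_1$ if it is active and $\nu_2$ otherwise.

Fill the unreserved block using fresh independent Bernoulli variables:

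$$
A_{ij}=\begin{cases}
H_{ij}\cdot\mathrm{Bern}(\rho/\gamma),&i,j\text{ active and }\theta_i=1,\\
(1-H_{ij})\cdot\mathrm{Bern}\{\rho/(1-\gamma)\},&i,j\text{ active and }\theta_i=0,\\
\mathrm{Bern}(\rho),&\text{otherwise}.
\end{cases}
$$

Independently for $l=1,\ldots,n$, assign patient $l$ to reserved column $l$ with outcome one, with probability $\pi$. Otherwise assign that patient to reserved row $l$ with outcome zero. Finally, relabel rows and columns by independent uniform permutations.

All probabilities used are rational and computable in polynomial time. Simulation with fair random bits can be performed in polynomial time with total-variation error $o(1)$.

*No clique.* Given all signatures and activity indicators, the unreserved block has independent $\mathrm{Bern}(\rho)$ entries. The signatures have law $\nu_0$ whatever the reserved types. Thus all entries outside the reserved block are independent $\mathrm{Bern}(\rho)$ variables, independent of that block.

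The rows of the reserved block are independent, with law

$$
\xi=(1-\gamma)\delta_0+\gamma\,\mathrm{Bern}(\rho/\gamma)^{\otimes n},
$$

where $\delta_0$ is the point mass at the zero vector. Compare $\xi$ with $\xi_0=\mathrm{Bern}(\rho)^{\otimes n}$. Jensen's inequality gives $\xi(0)\ge\xi_0(0)$. At each vector with exactly one nonzero entry, $\xi_0\le\rho$ and $\xi\ge\rho(1-n\rho/\gamma)$. Vectors with at least two nonzero entries have $\xi_0$-probability at most $n^2\rho^2/2$. Summing $(\xi_0-\xi)_+$ gives

$$
\mathrm{TV}(\xi,\xi_0)\le2n^2\rho^2/\gamma.
$$

We may therefore replace the whole reserved block by independent $\mathrm{Bern}(\rho)$ entries at cost $2n^3/(\gamma s^2)$. After relabeling, the reserved labels are then uniform samples without replacement, independent of $A$. Sampling them with replacement costs at most $n^2/N$. The output is consequently within total variation

$$
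\frac{2n^3}{\gamma s^2}+o(1)\tag{A.8}
$$

of the random order together with an independent sample from $P_s^n$.

*Planted clique.* Let $\mathcal S$ be the set of active unreserved clique vertices. Given the clique, signatures and activity indicators, the entries of the unreserved block are independent. They are $\mathrm{Bern}(\theta_i\rho/\gamma)$ when both vertices belong to $\mathcal S$, and $\mathrm{Bern}(\rho)$ otherwise. This conditional law depends only on $\mathcal S$ and the signatures. It therefore suffices to approximate the law of the signatures given $\mathcal S$.

Condition also on the reserved types and on the numbers of inactive unreserved clique rows and columns. Signatures in $\mathcal S$ are independent with law $\tilde\nu_1$. Replacing this law by $\nu_1$ costs $O(ks^{-7/3})=o(1)$.

There are $N'\ge N-n-k$ unreserved rows outside $\mathcal S$. Their signatures have law $\nu_2$ on a uniformly random subset $F$ of a fixed size at most $k$, and law $\nu_0$ elsewhere. Let $F'$ be an independent copy of $F$. By (A.7), the chi-square divergence of this mixture from $\nu_0^{\otimes N'}$ satisfies

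$$
1+\chi^2=\mathbb E\Bigl(\sum\nu_2^2/\nu_0\Bigr)^{|F\cap F'|}
\le\mathbb E\,2^{|F\cap F'|}
\le\sum_{l=0}^k\binom kl\Bigl(\frac{k}{N'}\Bigr)^l\le e^{k^2/N'}=1+o(1).
$$

The columns are conditionally independent of the rows and obey the same bound. Hence we may replace all unreserved signatures outside $\mathcal S$ by independent draws from $\nu_0$, at total-variation cost $o(1)$.

Let $\mathcal L$ consist of the reserved rows and the rows in $\mathcal S$. Define $\mathcal U$ likewise for columns. After these replacements, the matrix has the following law given $\mathcal S$. Rows in $\mathcal L$ have independent $\mathrm{Bern}(\gamma)$ types. Given the types, all entries are independent, with law $\mathrm{Bern}(\theta_i\rho/\gamma)$ on $\mathcal L\times\mathcal U$ and $\mathrm{Bern}(\rho)$ elsewhere.

This description does not distinguish reserved vertices from the other members of $\mathcal L$ and $\mathcal U$. After relabeling, and conditionally on $(A,\mathcal L,\mathcal U)$, the reserved labels are therefore uniform samples without replacement from these two sets. Both sets have at least $\eta k/4$ elements with probability $1-o(1)$. Since $n^2/k\to0$, we may instead sample with replacement, at cost $o(1)$.

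The records are then conditionally independent draws from a law $Q$. This law spreads probability $1-\pi$ uniformly on $\mathcal L$, with $Y=0$, and probability $\pi$ uniformly on $\mathcal U$, with $Y=1$.

A type-zero row in $\mathcal L$ has no successor in $\mathcal U$. Assigning effect $\Gamma$ to these rows and zero to all other cells is thus feasible under $Q$. Their proportion in $\mathcal L$ converges in probability to $1-\gamma$. With probability $1-o(1)$,

$$
W(Q)\ge z_*:=(1-\pi)(1-\gamma)\Gamma-\varepsilon.
$$

*Conclusion.* We may assume $\varepsilon$ is rational, since decreasing it strengthens the claim. Run the given rule on the constructed order and records, with working law $P_s$. Accept if its interval has length at least $z_*$.

With a planted clique, validity at $Q$, applied conditionally on $(A,\mathcal L,\mathcal U)$, gives acceptance probability at least $1-\alpha-o(1)$. By Assumption 5.1, the same bound holds without the clique. Subtracting (A.8) proves Theorem 5.1(ii). ∎

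*Proof of Corollary 5.1.* Suppose a rule has the stated guarantee with threshold $f(n)=o\{n^{4/3}/(\log n)^{2/3}\}$. Take $\Gamma=1$, and choose $\pi,\varepsilon'>0$ such that $\varepsilon+2\varepsilon'<(1-\pi)/2$.

By Theorem 5.1(i), $W_{n_s}^*(P_s)\le\varepsilon'$ for a set of orders of probability $1-o(1)$. Moreover, $f(n_s)=o(s^{2/3})$. Thus $n'=\lfloor(\gamma s^2)^{1/3}/2\rfloor$ eventually exceeds $f(n_s)$. With $n'$ records, the rule's interval has length at most $\varepsilon+\varepsilon'$ with probability at least $3/4-o(1)$.

By Theorem 5.1(ii), its length is at least $(1-\pi)/2-\varepsilon'$ with probability at least $1/2-o(1)$. The two events are disjoint, a contradiction. ∎
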